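# Parity, spark and relaxation times of Markov chains for regression with generalized double Pareto shrinkage priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pal, Khare and Hobert (2017) showed that a two-block Gibbs sampler for regression with generalized double Pareto priors is trace class, and so has a spectral gap, when the design has full column rank and the residual sum of squares is positive. We determine exactly when the gap is uniform in the response. Fix an $n\times p$ design of any rank with no zero column, and let $s$ be its spark. Let $\kappa=(n+2\alpha)/(1+\zeta)$, where $\alpha$ and $\zeta$ are the prior shape parameters, and suppose that some response gives a proper posterior. The gap is bounded away from zero over all such responses if and only if $\kappa\le\lceil s/2\rceil$ and $\kappa\notin\{1,\dots,p\}$. If only the second condition fails, the worst relaxation time at signal-to-noise ratio $L$ has exact order $(\log L)^2$. If the first fails, it grows polynomially in $L$, and we find the exact order when $n+2\alpha<(1+\zeta)s-1$. The same relaxation time bounds hold for the three-block and sandwich chains. In particular, with default hyperparameters and a design in general position with $p\ge n/2$, the gap is uniform if and only if $n$ is odd. For designs of full column rank, we also show that the trace grows logarithmically in the ratio of total to residual sum of squares.

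**Keywords and phrases:** Bayesian shrinkage, double Pareto prior, relaxation time, spark, Poincaré inequality, trace class operator.

## 1. Introduction

Consider a regression of $\mathbf y\in\mathbb R^n$ on the columns of an $n\times p$ matrix $X$, with coefficient vector $\beta$ and error variance $\sigma^2$. The generalized double Pareto model of Armagan, Dunson and Lee (2013) is

$$
\begin{aligned}
\mathbf y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I_n), &\beta\mid\sigma^2,\tau&\sim N_p(0,\sigma^2D_\tau),\\
\tau_j\mid\lambda_j&\sim \mathrm{Exp}(\lambda_j^2/2), &\lambda_j&\sim\mathrm{Gamma}(\zeta,\eta),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi).
\end{aligned}\tag{1}
$$

Here $D_\tau=\mathrm{diag}(\tau_1,\dots,\tau_p)$, the pairs $(\tau_j,\lambda_j)$ are independent, $\zeta,\eta>0$ and $\alpha,\xi\ge0$. The prior on $\sigma^2$ may be improper. The standardized coefficient $\theta_j=\beta_j/\sigma$ has prior density proportional to $(\eta+|\theta_j|)^{-1-\zeta}$. The default hyperparameters are $\zeta=\eta=1$ and $\alpha=\xi=0$.

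Pal, Khare and Hobert (2017) study three Markov chains for $x=(\beta,\sigma^2)$.

- The *two-block chain* draws $(\tau,\lambda)$ given $x$, and then $x$ given $(\tau,\lambda)$.
- The *three-block chain* replaces the second draw by a draw of $\beta$ followed by a draw of $\sigma^2$, each from its full conditional.
- The *sandwich chain* replaces $\tau$ by $g\tau$ between the two steps of the two-block chain, where $g>0$ has density proportional to $g^{p-1}\pi(g\tau,\lambda\mid\mathbf y)$.

We denote their operators by $K$, $\tilde K$ and $K_{\rm sw}$. Those authors prove that $K$ and $K_{\rm sw}$ are trace class if $X$ has rank $p<n$ and $\mathbf y$ lies outside its column space, and that $\tilde K$ is not Hilbert–Schmidt. Their bound on the trace diverges as the fit improves: it grows at least like the ratio of total to residual sum of squares raised to the power $n/2+\alpha$ (when $\xi=0$). It leaves open whether strong signals actually slow the chains down.

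Later work has established the trace class property for other priors (Rajaratnam et al., 2019; Zhang, Khare and Xing, 2019), and geometric ergodicity for horseshoe and Half-$t$ priors (Bhattacharya, Khare and Pal, 2022; Biswas et al., 2022). These results concern a fixed data set. Lee and Zhang (2024) give quantitative mixing bounds for the Bayesian lasso. They use a transformation that makes the posterior log-concave, and it does not do so for (1).

In this paper we give a necessary and sufficient condition for the relaxation time to be bounded in $\mathbf y$, for designs of any rank with no zero column (Theorem 1). There are exactly two obstructions. One is arithmetic: if $(n+2\alpha)/(1+\zeta)$ is an integer, then $\log\sigma$ can behave like a random walk without drift over a long interval. This happens even for orthogonal designs. The other is geometric: $\mathbf y$ may have two different sparse approximations, both of which the posterior prefers to explaining the data as noise. For designs of full column rank, we find the orders of both the relaxation time and the trace for every response covered by the trace class theorem (Theorems 1–3).

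Several ingredients have precedents. The spark, and its role in the uniqueness and stability of sparse representations, come from Donoho and Elad (2003) and Donoho, Elad and Temlyakov (2006). Thresholds on the number of exactly fitted observations are familiar for heavy-tailed likelihoods (Copas, 1975; Fernández and Steel, 1999). Lee and Zhang (2024) control data augmentation chains through the isoperimetry of one marginal, and Qin (2026) does so using the logarithm of a scale variable. Our treatment of mixtures is in the spirit of Madras and Randall (2002).

Section 2 defines the quantities that we estimate. The main results are in Section 3, and the three chains are compared in Section 4. Section 5 contains examples. The supplement contains the required densities, the proof of Theorem 3 and some auxiliary inequalities.

## 2. Relaxation times and Poincaré constants

Throughout, $X$ and the hyperparameters are fixed. The constants implied by $\lesssim$, $\asymp$ and $O(1)$ may depend on them, but **not on $\mathbf y$**.

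Suppose that the posterior is proper. Let $L_0^2$ be the real Hilbert space of square integrable functions of $x$ with posterior mean zero. For a Markov operator $P$ with $\|P\|<1$ on $L^2_0$, define the *relaxation time*

$$
t(P)=\sup_{\|f\|=1}\langle f,(I-P)^{-1}f\rangle=\sup_{\|f\|=1}\sum_{i\ge0}\langle f,P^if\rangle .
$$

Thus $2t(P)-1$ is the largest asymptotic variance of an ergodic average of a function with unit variance. The operators $K$ and $K_{\rm sw}$ are positive and self-adjoint, so for them $t(P)=1/(1-\|P\|)$ is the reciprocal of the spectral gap.

The *Poincaré constant* of a distribution on Euclidean space is the least $\mathcal P$ such that $\mathrm{Var}f\le\mathcal P\,E|\nabla f|^2$ for all Lipschitz $f$. By truncation, it suffices to consider bounded $f$. We use two standard facts (Bakry, Gentil and Ledoux, 2014, Chapter 4). Densities that agree up to bounded factors have comparable Poincaré constants. The constant of a product distribution is the largest of the constants of its factors.

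Put $u_j=\frac12\log\tau_j$, and let $\mathcal P(\mathbf y)$ be the Poincaré constant of the posterior distribution of $u$. The following result is proved in Section 4.

**Proposition 1** *If the posterior is proper and $\mathcal P(\mathbf y)<\infty$, then $K$, $\tilde K$ and $K_{\rm sw}$ have norm less than one, and*
$$t(K)\asymp t(\tilde K)\asymp t(K_{\rm sw})\asymp1+\mathcal P(\mathbf y).$$

From now on, $t(\mathbf y)$ denotes the relaxation time of any one of the three chains.

## 3. Dependence of the relaxation time and the trace on the response

Assume that $X$ has no zero column. Its *spark* $s\ge2$ is the smallest number of linearly dependent columns, with $s=\infty$ if $X$ has full column rank. Put

$$
a=n+2\alpha,\qquad \kappa=\frac a{1+\zeta},\qquad k=\lfloor\kappa\rfloor,\qquad m=\lceil s/2\rceil .
$$

Let $\mathrm{RSS}_i$ be the least residual sum of squares attainable with at most $i$ columns, and put $\rho_i=(\mathrm{RSS}_i+2\xi)^{1/2}$. We will see that the posterior is proper exactly on $\mathcal Y=\{\mathbf y:\rho_k>0\}$. We assume that $\mathcal Y$ is nonempty, which is automatic if $\alpha=0$ or $\xi>0$. It then has full Lebesgue measure. Define the signal-to-noise ratio and the worst-case relaxation time by

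$$
L(\mathbf y)=\rho_0/\rho_k,\qquad \bar t(L)=\sup\{t(\mathbf y):\mathbf y\in\mathcal Y,\ L(\mathbf y)\le L\}.
$$

**Theorem 1** *Suppose that $X$ has no zero column and $\mathcal Y\ne\emptyset$. The following hold for each of the three chains, with $L$ sufficiently large in (b) and (c).*

*(a) If $\kappa\le m$ and $\kappa\notin\{1,\dots,p\}$, then $t(\mathbf y)\asymp1$ on $\mathcal Y$.*

*(b) If $\kappa\le m$ and $\kappa\in\{1,\dots,p\}$, then $\bar t(L)\asymp(\log L)^2$.*

*(c) Let $\kappa>m$, and put $\Delta=a-(1+\zeta)m>0$. If $a<(1+\zeta)s-1$, then $\bar t(L)\asymp L^\Delta$. Otherwise,*
$$L^{(1+\zeta)\lfloor s/2\rfloor-1}/\log L\ \lesssim\ \bar t(L)\ \lesssim\ L^\Delta ,$$
*where the exponent on the left is at least $\zeta$.*

**Remark 1** The following heuristic explains the role of $\kappa$; it is not used in the proof. Suppose that $N$ coefficients are much larger than the current $\sigma$, and that they fit $\mathbf y$ with an error much smaller than $\sigma$. A two-block iteration then multiplies $\sigma^2$ by roughly $\chi^2_{(1+\zeta)N}/\chi^2_a$. The logarithm of this ratio has mean zero exactly when $N=\kappa$.

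*Proof of Theorem 1:* By Proposition 1, it suffices to estimate $\mathcal P(\mathbf y)$. We compare the posterior of $u$ with a finite mixture, each of whose components lies near a curve. We then study the mass along these curves and the places where they separate.

Let $\mathcal I$ be the family of sets $S\subset\{1,\dots,p\}$ that index linearly independent columns, including $\emptyset$. For $S\in\mathcal I$, let $b^S\in\mathbb R^p$ be the least squares coefficient vector supported in $S$. Define

$$
\begin{aligned}
r_S&=(|\mathbf y-Xb^S|^2+2\xi)^{1/2},& J_S&=\{\ell\in\mathbb R:e^\ell\ge r_S\},\\
c_S(\ell)&=\big(\log\max\{1,|b^S_j|e^{-\ell}\}\big)_{j\le p},& N_S(\ell)&=\#\{j:|b_j^S|>e^\ell\}.
\end{aligned}
$$

With positive and negative parts and vector inequalities taken coordinatewise, set

$$
q(u)=\exp\Big(-2\sum_ju_j^--\zeta\sum_ju_j^+-\max_{T\in\mathcal I}\sum_{j\in T}u_j^+\Big),\tag{2}
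$$

$$
\nu_S(u)=q(u)\int_{J_S}e^{-a\ell}\,1\{u^+\ge c_S(\ell)\}\,d\ell=\frac{q(u)}a\Big[\max\big\{r_S,\max_j|b_j^S|e^{-u_j^+}\big\}\Big]^{-a}.\tag{3}
$$

By Proposition A1, the unnormalized posterior density of $u$ is comparable to $\nu=\sum_{S\in\mathcal I}\nu_S$. Hence, when the posterior is proper,

$$
\mathcal P(\mathbf y)\asymp\sup_f\frac{\inf_{z\in\mathbb R}\int(f-z)^2\nu}{\mathcal D(f)},\qquad\text{where }\ \mathcal D(f)=\int|\nabla f|^2\nu.\tag{4}
$$

**Step 1. Reduction to curves.** Define $\varphi_S$ by $e^{\varphi_S(\ell)}=e^{-a\ell}q(c_S(\ell))$. Since $S$ is independent,

$$
\varphi_S(\ell)=-a\ell-(1+\zeta)\sum_jc_S(\ell)_j,\qquad \varphi_S'=(1+\zeta)(N_S-\kappa)\ \text{ a.e.}\tag{5}
$$

Thus $\varphi_S$ is concave with bounded slopes. Its nonzero slopes have absolute value at least
$$\delta=(1+\zeta)\min\{|i-\kappa|:i\in\mathbb Z,\ i\ne\kappa\}>0.$$

Let $M_S=\sup_{J_S}e^{\varphi_S}$. Let $\Lambda_S$ be the length of the *flat interval* $\{\ell\in J_S:N_S(\ell)=\kappa\}$, which may be empty. By (3) and Proposition C2(i),

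$$
\int\nu_S\asymp\int_{J_S}e^{\varphi_S}\lesssim M_S(1+\Lambda_S).\tag{6}
$$

For Lipschitz $f$, let $F_S(\ell)$ be the average of $f$ over the cube $c_S(\ell)+[0,1]^p$. Multiply the remaining parts of Proposition C2 by $e^{-a\ell}$ and integrate in $\ell$. This gives

$$
\int(f-z)^2\nu_S\lesssim\mathcal D(f)+\int_{J_S}(F_S-z)^2e^{\varphi_S},\qquad \int_{J_S}(F_S')^2e^{\varphi_S}\lesssim\mathcal D(f).\tag{7}
$$

It also gives, for any interval $J\subset J_S\cap J_T$ on which $|c_S-c_T|\lesssim1$,

$$
\int_J(F_S-F_T)^2e^{\varphi_S}\lesssim\mathcal D(f).\tag{8}
$$

**Step 2. Sparse approximations.** For $\ell\in J_S$, obtain $\bar b^S$ from $b^S$ by setting to zero all entries of absolute value at most $e^\ell$. This vector has $N_S(\ell)$ nonzero entries, and $|\mathbf y-X\bar b^S|^2+2\xi\lesssim e^{2\ell}$. Therefore

$$
\ell\in J_S,\quad N_S(\ell)\le i\quad\Longrightarrow\quad\rho_i\lesssim e^\ell.\tag{9}
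$$

If $\ell\in J_S\cap J_T$, then $|X(\bar b^S-\bar b^T)|\lesssim e^\ell$. Since $|Xv|\gtrsim|v|$ for vectors $v$ with fewer than $s$ nonzero entries, it follows for such $\ell$ that

$$
N_S(\ell)+N_T(\ell)<s\quad\Longrightarrow\quad|b^S-b^T|\lesssim e^\ell\ \text{ and }\ |c_S(\ell)-c_T(\ell)|\lesssim1.\tag{10}
$$

We can now verify the criterion for propriety. If $\rho_k>0$, then (5) and (9) give $\varphi_S'\ge\delta$ on the part of $J_S$ below $\log\rho_k-O(1)$. Every $\nu_S$ is therefore integrable. If $\rho_k=0$, then some $S$ with $|S|\le k$ has $J_S=\mathbb R$ and $\varphi_S'\le0$, so $\int\nu_S=\infty$.

From now on, $\mathbf y\in\mathcal Y$. We have $r_S\le\rho_0$ and $|b^S|\lesssim\rho_0$, so (9) gives

$$
\Lambda_S\le\log L(\mathbf y)+O(1).\tag{11}
$$

**Step 3. The upper bounds.** Put $i_0=\min\{\lceil\kappa\rceil,m\}-1$, so that $0\le i_0<\kappa$ and $2i_0<s$. Define

$$
\ell_S=\min\{\ell\in J_S:N_S(\ell)\le i_0\}.
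$$

Step 2 shows that $\log\rho_k-O(1)\le\ell_S\le\log\rho_0+O(1)$. Choose $T\in\mathcal I$ with the smallest $\ell_T$, and take $z=F_T(\ell_T)$.

On $[\ell_T,\infty)$ we have $\varphi_T'\le-\delta$. Proposition C1(i) and (7) give
$$\int_{\ell_T}^\infty(F_T-z)^2e^{\varphi_T}\lesssim\mathcal D(f).$$

For any $S$, (10) applies throughout $[\ell_S,\infty)$, so $e^{\varphi_S}\asymp e^{\varphi_T}$ there. Using (8), we obtain

$$
\int_{\ell_S}^\infty(F_S-z)^2e^{\varphi_S}\lesssim\mathcal D(f),\qquad (F_S(\ell_S)-z)^2e^{\varphi_S(\ell_S)}\lesssim\mathcal D(f).\tag{12}
$$

The second bound follows from the first, from (7), and from the elementary inequality

$$
h(\ell)^2\le2\int_\ell^{\ell+1}\{h^2+(h')^2\}.\tag{13}
$$

It remains to treat the part of $J_S$ below $\ell_S$, where $N_S\ge i_0+1$. The function $w\mapsto\varphi_S(\ell_S-w)$ has slope $(1+\zeta)(\kappa-N_S)$, and there are two cases.

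- If $\kappa\le m$, the slope is zero on an initial interval of length $\Lambda_S$, and at most $-\delta$ afterwards.
- If $\kappa>m$, the slope is at most $\Delta$ everywhere. By (9), it is at most $-\delta$ for $w>\log L(\mathbf y)+O(1)$.

Apply Proposition C1(i) with this weight to $h(w)=F_S(\ell_S-w)-z$, and bound its right side by (7) and (12). Summing over $S$ and using (4) gives

$$
\mathcal P(\mathbf y)\lesssim\begin{cases}(1+\max_S\Lambda_S)^2&\text{if }\kappa\le m,\\ L(\mathbf y)^\Delta&\text{if }\kappa>m.\end{cases}\tag{14}
$$

If $\kappa\notin\{1,\dots,p\}$, every flat interval is empty, which proves (a). The upper bounds in (b) and (c) follow from (11) and (14).

**Step 4. The lower bound in (b).** Let $A\in\mathcal I$ have a nonempty flat interval, and let $j$ maximize $|b^A_j|$. On this interval, $e^{\varphi_A}=M_A$ and $c_A(\ell)_j=\log|b_j^A|-\ell$. Restricting (3) to the cubes $c_A(\ell)+[0,1]^p$ shows that
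$$\int(u_j-z)^2\nu_A\gtrsim M_A\Lambda_A^3\qquad\text{for every }z.$$
Taking $f(u)=u_j$ in (4) and using (6), we get

$$
\mathcal P(\mathbf y)\gtrsim\frac{M_A\Lambda_A^3}{\sum_SM_S(1+\Lambda_S)}.\tag{15}
$$

Both of our examples have the form
$$\mathbf y=R\mu+\mathbf y_0,\qquad R\to\infty.$$
Here $\mathbf y_0\in\mathcal Y$ is fixed, and $\mu\neq0$ is a fixed vector in the span of at most $k$ columns. Say that $S\in\mathcal I$ *fits* if $\mu=Xv^S$ for some $v^S$ supported in $S$.

If $S$ fits, then $b^S=Rv^S+O(1)$, and $r_S$ does not depend on $R$. This $r_S$ is positive if $|S|\le k$. If $S$ does not fit, then $r_S\asymp R$. Since $e^{\varphi_S(\ell)}\le e^{-a\ell}$, in the latter case

$$
M_S\lesssim R^{-a},\qquad\int\nu_S\lesssim R^{-a}.\tag{16}
$$

In particular, $\rho_k\asymp1$ and $L(\mathbf y)\asymp R$. It therefore suffices to prove the lower bounds with $R$ in place of $L$.

In case (b) there is a set $A\in\mathcal I$ with $|A|=\kappa$, because $\kappa\le p$ and, when $s$ is finite, $\kappa\le m\le s-1$. Choose $\mu$ in the span of these columns, but outside the span of every set of $\kappa-1$ columns. Every fitting $S$ then has at least $\kappa$ coefficients of order $R$. By (5),

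$$
\varphi_S(\ell)\le-a\ell-(1+\zeta)\kappa(\log R-\ell)+O(1)=-a\log R+O(1).
$$

Hence $M_S\lesssim R^{-a}$ for all $S$, while $M_A\asymp R^{-a}$ and $\Lambda_A=\log R+O(1)$. By (11) and (15), $\mathcal P(\mathbf y)\gtrsim(\log R)^2$.

**Step 5. The lower bounds in (c).** Take $v$ with $Xv=0$ and exactly $s$ nonzero entries. Split its support into sets $A$ and $B$ of sizes $m$ and $\lfloor s/2\rfloor$. Both are independent. Write $v=v_A+v_B$ accordingly, and use
$$\mu=Xv_A=-Xv_B.$$
This choice is allowed because $m\le k$.

Let $\nu_1=\sum_{S\supset A}\nu_S$ and $\nu_2=\nu-\nu_1$. Integrating $e^{\varphi_A}$ and $e^{\varphi_B}$ over the first unit intervals of $J_A$ and $J_B$ gives

$$
\min\Big\{\int\nu_1,\int\nu_2\Big\}\gtrsim R^{-(1+\zeta)m}.\tag{17}
$$

Put $\omega=\int\min\{\nu_1,\nu_2\}$ and $f=\nu_1/\nu$. By (3), $\log\nu_1$ and $\log\nu_2$ have Lipschitz constants $O(1)$. Thus $|\nabla f|\lesssim f(1-f)$, and $\mathcal D(f)\lesssim\omega$. For $z\le1/2$,

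$$
\int(f-z)^2\nu\ge\frac1{16}\int_{\{f\ge3/4\}}\nu_1\ge\frac1{16}\Big(\int\nu_1-3\omega\Big).
$$

The same bound holds with $\nu_2$ in place of $\nu_1$ when $z\ge1/2$. By (4) and (17),

$$
1+\mathcal P(\mathbf y)\gtrsim R^{-(1+\zeta)m}/\omega.\tag{18}
$$

Now $\omega$ is at most the sum of $\int\min\{\nu_S,\nu_T\}$ over $S\supset A$ and $T\not\supset A$. If $T$ does not fit, this term is $O(R^{-a})$ by (16).

Suppose that $T$ fits, and let $c(\ell)$ be the coordinatewise maximum of $c_S(\ell)$ and $c_T(\ell)$. By (3) and Proposition C2(i),

$$
\int\min\{\nu_S,\nu_T\}\asymp\int_{J_S\cap J_T}e^{-a\ell}q(c(\ell))\,d\ell.\tag{19}
$$

We have $v^S=v_A\ne v^T$ and $Xv^S=Xv^T$. The two supports therefore contain at least $s$ indices between them. Each of these indices satisfies $c(\ell)_j\ge\log R-\ell-O(1)$, and any $s-1$ of them form an independent set. It follows from (2) that

$$
q(c(\ell))\lesssim\min\{1,e^\ell/R\}^d,\qquad d=\zeta s+s-1.\tag{20}
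$$

By (9), there is a constant $\ell_0$ such that $N_S\ge k+1$ on $J_S\cap(-\infty,\ell_0)$. For $\ell$ in this range, the maximum in (2) at $u=c(\ell)$ is attained by a maximal independent subset of the support of $c(\ell)$. Such a subset has at least $N_S(\ell)\ge k+1$ elements. Lowering $\ell$ by $w$ therefore raises $-\log q(c(\ell))$ by at least $(1+\zeta)(k+1)w\ge(a+\delta)w$.

Consequently, the part of (19) below $\ell_0$ is $O(q(c(\ell_0)))=O(R^{-d})$. Using (20) above $\ell_0$, we conclude that

$$
\omega\lesssim\begin{cases}R^{-a}&\text{if }a<d,\\R^{-d}\log R&\text{if }a\ge d.\end{cases}
$$

Substitution in (18) proves both lower bounds, since $d-(1+\zeta)m=(1+\zeta)\lfloor s/2\rfloor-1$. □

In case (b), except when $2\kappa=s+1$, we can give the order of the relaxation time for each individual response. It depends on the data only through two consecutive best-subset fits.

**Theorem 2** *Suppose that $\kappa\in\{1,\dots,p\}$ and $2\kappa\le s$. Then, for each of the three chains and all $\mathbf y\in\mathcal Y$,*

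$$
t(\mathbf y)\asymp1+\log^2\frac{\mathrm{RSS}_{\kappa-1}+2\xi}{\mathrm{RSS}_\kappa+2\xi}.
$$

*Proof:* Put $\Lambda=\log(\rho_{\kappa-1}/\rho_\kappa)$. Choose $A,T\in\mathcal I$ with $|A|\le\kappa$, $r_A=\rho_\kappa$, $|T|\le\kappa-1$ and $r_T=\rho_{\kappa-1}$.

Let $\ell$ belong to the flat interval of some $S$. By (9), $\ell\ge\log\rho_\kappa-O(1)$. If also $\ell\ge\log\rho_{\kappa-1}$, then (10) gives $|b^S-b^T|\lesssim e^\ell$. One of the $\kappa$ largest values $|b_j^S|$ has $j\notin T$, so the $\kappa$th largest is $O(e^\ell)$. In that case $\ell$ is within $O(1)$ of the right endpoint of the flat interval. It follows that $\Lambda_S\le\Lambda+O(1)$, and (14) gives the upper bound.

For the lower bound, we may assume that $\Lambda$ exceeds a large constant. By (9), $N_A(\ell)=\kappa$ for $\log\rho_\kappa\le\ell<\log\rho_{\kappa-1}-O(1)$. Thus $\Lambda_A\ge\Lambda-O(1)$.

Here $i_0=\kappa-1$, so each $\varphi_S$ attains its maximum over $J_S$ at $\ell_S$. By (9), $\ell_S\ge\log\rho_{\kappa-1}-O(1)$, and hence $\ell_S\in J_A$. Since $N_S(\ell_S)+N_A(\ell_S)\le2\kappa-1<s$, (10) gives
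$$M_S\lesssim e^{\varphi_A(\ell_S)}\le M_A.$$
Now (15) yields $\mathcal P(\mathbf y)\gtrsim\Lambda^2$. □

The next result replaces the polynomial bound on the trace in Pal, Khare and Hobert (2017) by the exact order. It is proved in Supplemental Section B.

**Theorem 3** *If $X$ has full column rank and $\rho_p>0$, then the trace of $K$ on $L_0^2$ satisfies*
$$1+\operatorname{tr}K\asymp1+\log(\rho_0/\rho_p).$$

The trace therefore has the same order in cases (a) and (b) of Theorem 1, although the spectral gap is uniform in only one of them.

Two questions remain open. We have not found the exact order in Theorem 1(c) when $a\ge(1+\zeta)s-1$. We have also not tracked the dependence of the constants on $X$, so our results say nothing about growth in $n$ or $p$.

## 4. Comparison of the three Markov chains

Mak and Hobert (2026) study when the existence of a spectral gap passes between a Gibbs sampler and its blocked versions. Here we need a comparison whose constants do not depend on $\mathbf y$.

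*Proof of Proposition 1:* We work in $L^2$ of the joint posterior of $(x,\tau,\lambda)$. Let $E_0$ denote conditional expectation given $(\tau,\lambda)$. On functions of $x$, it agrees with conditional expectation given $u$.

**The two-block chain.** The score of $\pi(x\mid u,\mathbf y)$ with respect to $u$ is the centered version of $(\theta_j^2/\tau_j)_{j\le p}$. By Section A, $\sum_j\theta_j^2/\tau_j\le Q$, where $Q\sim\chi^2_{a+p}$ given $u$. The second moment of the score is thus at most $(a+p)(a+p+2)$. Since $\langle h,(I-K)h\rangle=E\,\mathrm{Var}(h\mid u)$, Proposition C3 gives $\|K\|<1$ and
$$t(K)\lesssim1+\mathcal P(\mathbf y).$$

**The sandwich chain.** Let $E_{\rm o}$ denote conditional expectation given $(\tau/\sum_j\tau_j,\lambda)$. The extra step is a draw from this conditional distribution. Hence
$$\langle h,K_{\rm sw}h\rangle=\|E_{\rm o}h\|^2\le\|E_0h\|^2=\langle h,Kh\rangle,$$
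and $1\le t(K_{\rm sw})\le t(K)$. We claim that, for bounded Lipschitz $f(u)$,

$$
\|f-E(f\mid x)\|^2\lesssim E|\nabla f|^2,\qquad\|f-E_{\rm o}f\|^2\lesssim E|\nabla f|^2.\tag{21}
$$

Given $x$, the $u_j$ are independent. By (A.2), each has a density comparable to some $e^\psi$ with

$$
\psi'(v)=\theta_j^2e^{-2v}+1\quad(v<0),\qquad\psi'(v)=\theta_j^2e^{-2v}-1-\zeta\quad(v>0).
$$

Put $v_0=\log\max\{1,|\theta_j|\}$. Then $\psi'\le-\zeta$ for $v>v_0$, and $\psi'\ge1$ for $v<v_0-\frac12\log(2+\zeta)$. In between, $|\psi'|\le3+\zeta$. Proposition C1(ii) and the product property give the first bound in (21).

For the second bound, (A.3) shows that the density of $g$ is proportional to

$$
g^{p-1}e^{-g\sum_j\lambda_j^2\tau_j/2}\,\det(I_n+gXD_\tau X^T)^{-1/2}\,\Psi(g\tau)^{-a/2}.
$$

Diagonalize $XD_\tau X^T$ and differentiate with respect to $\log g$. The derivative of the log determinant lies in $[0,p]$, and that of $\log\Psi(g\tau)$ lies in $[-1,0]$. The log density $\psi$ of $v=\log(g\sum_j\lambda_j^2\tau_j/2)$ therefore satisfies
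$$p/2-e^v\le\psi'(v)\le p+a/2-e^v.$$
Proposition C1(ii) applies again. As $v$ varies, $u$ moves along a line at speed $\sqrt p/2$. This proves (21).

Now let $f$ have mean zero, and put $h=E(f\mid x)$. By (21),

$$
\langle h,(I-K_{\rm sw})h\rangle=\|h-E_{\rm o}h\|^2\le\|h-E_{\rm o}f\|^2\lesssim E|\nabla f|^2.
$$

Therefore $\|f\|^2=\|h\|^2+\|f-h\|^2\lesssim t(K_{\rm sw})E|\nabla f|^2$. We have shown that
$$1+\mathcal P(\mathbf y)\lesssim t(K_{\rm sw})\le t(K)\lesssim1+\mathcal P(\mathbf y).$$

**The three-block chain.** Let $E_1$ and $E_2$ denote conditional expectation given $(\sigma^2,\tau,\lambda)$ and $(\beta,\tau,\lambda)$, respectively. Put $W=E_1E_2-E_0$.

Given $(\tau,\lambda)$, the density of $\log\sigma$ is a translate of one proportional to $\exp(-av-e^{-2v}/2)$. Its Poincaré constant $\mathcal P_0$ is finite by Proposition C1(ii). The score of the normal density of $\beta$ with respect to $\log\sigma$ has variance $2p$. Applying Proposition C3 conditionally on $(\tau,\lambda)$ gives

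$$
\|W\|\le\gamma:=\Big(\frac{2p\mathcal P_0}{1+2p\mathcal P_0}\Big)^{1/2}<1.
$$

For $f,h\in L_0^2$, write $\bar f=f-E_0f$ and $\bar h=h-E_0h$. Then

$$
\langle f,\tilde Kh\rangle=\langle E_0f,E_0h\rangle+\langle\bar f,W\bar h\rangle,\qquad\inf_{\|f\|=1}\|\bar f\|^2=1/t(K).
$$

The Cauchy–Schwarz inequality gives $\|\tilde K\|\le1-(1-\gamma)/t(K)$, and so $t(\tilde K)\le t(K)/(1-\gamma)$.

Conversely, let $\|f\|=1$ and $h=(I-\tilde K)^{-1}f$. Then $1=\langle\bar f,(I-W)\bar h\rangle\le2\|\bar f\|\|\bar h\|$. Hence

$$
\langle f,h\rangle=\langle\bar h,(I-W)\bar h\rangle\ge(1-\gamma)\|\bar h\|^2\ge\frac{1-\gamma}{4\|\bar f\|^2}.
$$

Taking the supremum over $f$ gives $t(\tilde K)\ge(1-\gamma)t(K)/4$. □

## 5. Examples

### 5.1. Designs in general position

Say that $X$ is in *general position* if every set of at most $n$ columns is linearly independent. Then $s=\infty$ if $p\le n$, and $s=n+1$ if $p>n$. When $\alpha=0$, the inequality $a<(1+\zeta)s-1$ is automatic. Theorems 1 and 2 therefore give the following result.

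**Corollary 1** *Let $X$ be in general position and $\alpha=\xi=0$. The following hold for each of the three chains.*

*(i) Let $\zeta=1$. If $n$ is odd or $p<n/2$, then $t(\mathbf y)\asymp1$ on $\mathcal Y$. If $n$ is even and $p\ge n/2$, then*
$$t(\mathbf y)\asymp1+\log^2(\mathrm{RSS}_{n/2-1}/\mathrm{RSS}_{n/2}),$$
*which is unbounded on $\mathcal Y$.*

*(ii) If $p>n$ and $\Delta=n-(1+\zeta)(\lfloor n/2\rfloor+1)$ is positive, then $\bar t(L)\asymp L^\Delta$ for large $L$.*

For every $\zeta<1$, the exponent in (ii) is positive once $n$ is large enough. It is never positive for $\zeta\ge1$. The default $\zeta=1$ is thus the heaviest tail that avoids polynomial slowdown for all designs in general position.

### 5.2. Gaussian designs

The simulations of Pal, Khare and Hobert (2017) use the default hyperparameters and Gaussian designs with $(n,p)=(15,26)$ and $(25,20)$. These designs are almost surely in general position, and both sample sizes are odd. In both settings the relaxation times are therefore bounded over all responses with a proper posterior. Adding one Gaussian row to either design makes them unbounded.

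The slow responses can come from the linear model itself. Take $(n,p)=(26,20)$ and $\mathbf y=X\beta_0+\sigma_0\epsilon$, where $\beta_0$ has exactly 13 nonzero entries. For almost every $\epsilon$, as $\sigma_0\to0$, $\mathrm{RSS}_{12}$ tends to a positive limit and $\mathrm{RSS}_{13}$ has order $\sigma_0^2$. All three chains then have relaxation time of order $\log^2(1/\sigma_0)$.

Finally, keep $(n,p)=(15,26)$ and change $\zeta$ from $1$ to $1/2$. By Corollary 1(ii), the worst-case relaxation time changes from order $1$ to order $L^3$.

# Supplement

## A. Posterior and conditional densities

The marginal prior density of $\tau_j$ is proportional to $\int_0^\infty\lambda^{1+\zeta}e^{-\lambda^2\tau_j/2-\eta\lambda}d\lambda$. This is positive and continuous on $[0,\infty)$. Substituting $\lambda=v/\sqrt{\tau_j}$ gives its behavior at infinity, and we obtain

$$
\pi(\tau_j)\asymp(1+\tau_j)^{-1-\zeta/2},\qquad\pi(u_j)\asymp e^{-2u_j^--\zeta u_j^+}.\tag{A.1}
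$$

Given $x$, the $\tau_j$ are independent, and Bayes' formula gives

$$
\pi(\tau_j\mid x,\mathbf y)=\pi(\tau_j\mid\theta_j)\asymp(1+|\theta_j|)^{1+\zeta}\tau_j^{-1/2}(1+\tau_j)^{-1-\zeta/2}e^{-\theta_j^2/(2\tau_j)}.\tag{A.2}
$$

Define

$$
\Psi(\tau)=2\xi+\mathbf y^T(I_n+XD_\tau X^T)^{-1}\mathbf y=2\xi+\min_b\Big\{|\mathbf y-Xb|^2+\sum_jb_j^2/\tau_j\Big\}.
$$

Integrating out $\beta$ and $\sigma^2$ gives the unnormalized posterior density

$$
\pi(\tau,\lambda)\det(I_n+XD_\tau X^T)^{-1/2}\,\Psi(\tau)^{-a/2}.\tag{A.3}
$$

When $\rho_0=0$, both (A.3) and (3) are interpreted as $+\infty$.

Finally, put $\ell=\log\sigma$ and $Q=(|\mathbf y-X\beta|^2+\beta^TD_\tau^{-1}\beta+2\xi)/\sigma^2$. Normal–inverse-gamma conjugacy shows that $Q\sim\chi^2_{a+p}$ given $\tau$. It also gives

$$
\pi(\theta,\ell\mid\tau,\mathbf y)=C_{a,p}\det(X^TX+D_\tau^{-1})^{1/2}\,(\Psi(\tau)e^{-2\ell})^{a/2}e^{-Q/2}.\tag{A.4}
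$$

**Proposition A1** *With $\tau_j=e^{2u_j}$,*
$$\prod_j\pi(u_j)\,\det(I_n+XD_\tau X^T)^{-1/2}\,\Psi(\tau)^{-a/2}\asymp\sum_{S\in\mathcal I}\nu_S(u).$$

*Proof:* Let $\tau_j'=\max\{1,\tau_j\}=e^{2u_j^+}$. In the positive semidefinite order,

$$
I_n+XD_\tau X^T\le I_n+XD_{\tau'}X^T\le(1+\|X\|^2)(I_n+XD_\tau X^T).
$$

We may thus replace $\tau$ by $\tau'$ in the determinant and in $\Psi$. Write $X_T$ for the submatrix of columns indexed by $T$. By the Cauchy–Binet formula,

$$
\det(I_n+XD_{\tau'}X^T)=\sum_{T\in\mathcal I}\det(X_T^TX_T)\prod_{j\in T}\tau_j'\asymp\max_{T\in\mathcal I}\prod_{j\in T}\tau'_j.
$$

Together with (A.1), this accounts for the factor $q(u)$. By (3), it remains to prove that

$$
\Psi(\tau')\asymp\min_{S\in\mathcal I}\Big\{r_S^2+\sum_j(b_j^S)^2/\tau_j'\Big\}.
$$

The upper bound follows by taking $b=b^S$ in the definition of $\Psi$.

For the lower bound, let $b$ attain the minimum in that definition. If its support is dependent, move along a null vector of $X$ supported there until a coordinate vanishes. The direction can be chosen so that $\sum_j|b_j|/\sqrt{\tau_j'}$ does not increase. Repeating this step produces a vector $b'$ with support $S\in\mathcal I$ such that
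$$Xb'=Xb,\qquad\sum_j(b_j')^2/\tau_j'\le p\sum_jb_j^2/\tau_j'.$$

By orthogonality, $|\mathbf y-Xb'|^2+2\xi=r_S^2+|X(b'-b^S)|^2$. Since $S$ is independent, it follows that $r_S^2+|b'-b^S|^2\lesssim\Psi(\tau')$. As $\tau_j'\ge1$, we also have

$$
\sum_j(b_j^S)^2/\tau_j'\le2\sum_j(b'_j)^2/\tau_j'+2|b'-b^S|^2\lesssim\Psi(\tau').\qquad\square
$$

## B. Proof of Theorem 3

A data augmentation operator is trace class exactly when the integral of its transition density along the diagonal is finite. That integral is then the sum of its eigenvalues, including the eigenvalue one (Qin, Hobert and Khare, 2019). Hence

$$
1+\operatorname{tr}K=\iiint\pi(\theta,\ell\mid\tau,\mathbf y)\prod_j\pi(\tau_j\mid\theta_j)\,d\tau\,d\theta\,d\ell.\tag{B.1}
$$

Let $b$ be the least squares estimator. Since $X$ has full column rank,

$$
Q=\rho_p^2e^{-2\ell}+|X(\theta-be^{-\ell})|^2+\sum_j\theta_j^2/\tau_j,\qquad\det(X^TX+D_\tau^{-1})\asymp\prod_j(1+1/\tau_j).
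$$

*Upper bound.* We have $\Psi(\tau)e^{-2\ell}\le Q$ and $\Psi(\tau)\le\rho_0^2$. Therefore

$$
(\Psi(\tau)e^{-2\ell})^{a/2}e^{-Q/2}\lesssim\min\{1,\rho_0e^{-\ell}\}^a\,e^{-\rho_p^2e^{-2\ell}/4}\,e^{-|X(\theta-be^{-\ell})|^2/4}.
$$

Splitting the integral at $\tau_j=1$ and using (A.2), we get

$$
\int(1+1/\tau_j)^{1/2}\pi(\tau_j\mid\theta_j)\,d\tau_j\lesssim1+(1+|\theta_j|)^{1+\zeta}\int_0^1e^{-\theta_j^2/(2v)}\frac{dv}v\lesssim1+(\log|\theta_j|)^-.
$$

The logarithmic singularity is integrable, and $|Xv|\gtrsim|v|$. The integral over $\theta$ is thus bounded uniformly in $be^{-\ell}$. By (A.4), (B.1) is at most a constant multiple of

$$
\int_{\mathbb R}\min\{1,\rho_0e^{-\ell}\}^ae^{-\rho_p^2e^{-2\ell}/4}\,d\ell\lesssim1+\log(\rho_0/\rho_p).
$$

*Lower bound.* Restrict (B.1) to the region where, for all $j$,

$$
\log\rho_p\le\ell\le\log\rho_0+1,\qquad|\theta_j-b_je^{-\ell}|\le1,\qquad1\le\frac{\tau_j}{1+\theta_j^2}\le2.
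$$

On this region, $Q\lesssim1$ and $1\le\tau_j\lesssim1+b_j^2e^{-2\ell}$. Use the variational formula for $\Psi$, the bound $|Xv|\gtrsim|v|$, and the identity $\rho_0^2=\rho_p^2+|Xb|^2$. They give

$$
\Psi(\tau)\gtrsim\rho_p^2+\sum_jb_j^2/\tau_j\gtrsim\rho_p^2+\sum_j\min\{b_j^2,e^{2\ell}\}\gtrsim\min\{\rho_0^2,e^{2\ell}\}\gtrsim e^{2\ell}.
$$

Thus (A.4) is bounded below by a positive constant on the region. By (A.2), so is the conditional probability of the specified range of $\tau$ given $\theta$. Integrating over $\theta$ and $\ell$ completes the proof. □

## C. Auxiliary inequalities

**Proposition C1** *Let $\delta>0$ and $\Delta,\Lambda\ge0$.*

*(i) Let $\varphi$ be locally Lipschitz on $[0,N)$, where $N\le\infty$. Suppose that $\varphi'(w)\le\Delta$ for almost all $w\le\Lambda$, and $\varphi'(w)\le-\delta$ for almost all $w>\Lambda$. Put $H=(1+\Lambda)^2$ if $\Delta=0$, and $H=e^{\Delta\Lambda}$ if $\Delta>0$. Then, for Lipschitz $h$,*

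$$
\int_0^Nh^2e^\varphi\le C_{\delta,\Delta}H\Big\{h(0)^2e^{\varphi(0)}+\int_0^N(h')^2e^\varphi\Big\}.
$$

*(ii) Let $e^\psi$ be a density on $\mathbb R$, with $\psi$ locally Lipschitz. Suppose that $|\psi'|\le\Delta$ on an interval of length $\Lambda$, that $\psi'\ge\delta$ to its left, and that $\psi'\le-\delta$ to its right. Then its Poincaré constant is bounded in terms of $\delta$, $\Delta$ and $\Lambda$.*

*Proof:* The weighted Hardy inequality (Muckenhoupt, 1972) states that

$$
\int_0^N(h-h(0))^2e^\varphi\le4B\int_0^N(h')^2e^\varphi,\qquad B=\sup_{0<w<N}\int_0^we^{-\varphi}\int_w^Ne^\varphi.
$$

Let $G(w)=\int_0^we^{\Delta v}dv$. For $w\le\Lambda$, the product defining $B$ is at most $G(w)\{G(\Lambda-w)+e^{\Delta(\Lambda-w)}/\delta\}$. For $w>\Lambda$, it is at most $\{G(\Lambda)+1/\delta\}/\delta$. Also,
$$\int_0^Ne^{\varphi-\varphi(0)}\le G(\Lambda)+e^{\Delta\Lambda}/\delta.$$
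Each of these three quantities is at most $C_{\delta,\Delta}H$, which proves (i).

For (ii), fix a point $v_0$ of the interval, and apply (i) to $h-h(v_0)$ on each side of $v_0$. □

**Proposition C2** *Let $q$ be as in (2), and let $f$ be Lipschitz. For $c\in[0,\infty)^p$, put*

$$
\Omega(c)=\{u:u^+\ge c\},\qquad F(c)=\int_{c+[0,1]^p}f,\qquad\mathcal E(c)=\int_{\Omega(c)}|\nabla f|^2q.
$$

*The following hold uniformly in $c$ and $f$.*

*(i) $\int_{\Omega(c)}q\asymp q(c)$.*

*(ii) $\int_{\Omega(c)}(f-F(c))^2q\lesssim\mathcal E(c)$.*

*(iii) $q(c)|\nabla F(c)|^2\lesssim\mathcal E(c)$.*

*(iv) If $|c-c'|\lesssim1$, then $q(c)(F(c)-F(c'))^2\lesssim\mathcal E(c)+\mathcal E(c')$.*

*Proof:* The function $\log q$ is Lipschitz, so $q\asymp q(c)$ within any bounded distance of $c$. Its $j$th partial derivative is $2$ for $u_j<0$, and at most $-\zeta$ for $u_j>0$.

Write $\Omega(c)=\prod_jI_j$, where $I_j=[c_j,\infty)$ if $c_j>0$ and $I_j=\mathbb R$ if $c_j=0$. Fix all coordinates except $u_j$. Apply Proposition C1(i) with $\Lambda=0$ to the right of $c_j$, and also to the left if $c_j=0$. Together with (13), this gives

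$$
\int_{I_j}h^2q\,du_j\lesssim\int_{c_j}^{c_j+1}h^2q\,du_j+\int_{I_j}(\partial_jh)^2q\,du_j.
$$

Applying this bound successively for $j=1,\dots,p$ yields

$$
\int_{\Omega(c)}h^2q\lesssim q(c)\int_{c+[0,1]^p}h^2+\int_{\Omega(c)}|\nabla h|^2q.
$$

Taking $h=1$ gives the upper bound in (i). The lower bound follows by restricting the integral to the cube. Taking $h=f-F(c)$ and using the Poincaré inequality on the unit cube gives (ii).

Part (iii) follows from Jensen's inequality, since $\nabla F(c)$ is the average of $\nabla f$ over the cube.

For (iv), let $c''$ be the coordinatewise maximum of $c$ and $c'$. The cube $c''+[0,1]^p$ lies in $\Omega(c)\cap\Omega(c')$, and $q\asymp q(c)$ on it. Integrate
$$(F(c)-F(c'))^2\le2(f-F(c))^2+2(f-F(c'))^2$$
against $q$ over this cube, and apply (ii) at $c$ and at $c'$. □
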